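# SCENARIO REDUCTION IN SMOOTH STRONGLY CONVEX MULTIOBJECTIVE OPTIMIZATION WITH COUNTABLY MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unconstrained uncertain multiobjective problems on $\mathbb R^n$, $n\ge2$, with countably many scenarios and scenario-dependent ordering cones, whose linear scalarizations are uniformly strongly convex and smooth. We ask how much of the weakly efficient set is lost when only the best $N$ scenarios are kept. For scalarizations of class $C^{1,1}$, the worst-case lost volume has exact order $N^{-1/(n-1)}$. For the class $C^{2,\alpha}$, $0<\alpha<1$, it has exact order $N^{-(1+\alpha)/(n-1)}$. For quadratic problems it is $N^{-2/(n-1)}$ times a factor lying between two positive powers of $\log N$. Thus these nonconvex solution sets are approximated with the same exponent as convex bodies by polytopes, but a logarithmic loss is unavoidable. The same orders hold in the Hausdorff distance for the class $C^{1,1}$, and for quadratic problems when $n\le3$.

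**Key words.** uncertainty, multiobjective optimization, weakly efficient solution, scenario reduction, convex quadratic Pareto optimization, polytopal approximation

**MSC codes.** 90C29, 90C17, 52A27, 41A25

**1. Introduction.** In the vector approach to optimization under uncertainty, a decision is discarded when another one improves it in every scenario. Engau and Sigler [7] developed this approach for Pareto problems. Gutiérrez and Hernández [10] treated countably many scenarios, each with its own ordering cone. They observed that, for convex problems with periodic uncertainty, the scenarios of one period generate the whole weakly efficient set [10, Corollary 4.14 and Theorem 5.1].

Without periodicity, a finite set of scenarios generates in general only a part of that set. This raises the question studied here: *how large a part can be generated by $N$ well-chosen scenarios?* Equivalently, how well can the problem be replaced by a periodic one that cycles through $N$ of its scenarios?

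Scenario reduction has been studied with the aim of preserving a distribution or an optimal value [6, 9], and objective reduction with the aim of preserving dominance on a finite set of decisions [2]. Ward [15] and Gebken, Peitz, and Dellnitz [8] describe efficient or critical sets through subproblems with few objectives. There the subproblem varies with the point, and the total number of objectives is not reduced. The topology of Pareto sets of strongly convex problems is studied in [11].

The closest quantitative results concern one special case. If $f(z,u)=|z-c_u|^2$, the weakly efficient set is the closed convex hull of the points $c_u$. The question then becomes that of approximating a convex body by inscribed polytopes. The optimal error is of order $N^{-2/(n-1)}$, by the work of Dudley [5] and Bronshteyn and Ivanov [3] (see the survey [14]). Once the Hessians vary, the weakly efficient set need not be convex, and we know of no previous rate for it.

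We answer the question for uniformly strongly convex smooth problems on $\mathbb R^n$ (Theorem 3.3). The exponent of the lost volume grows from $1/(n-1)$ to $2/(n-1)$ as the regularity grows from $C^{1,1}$ to $C^{2,1}$. At the upper endpoint the classical polytope rate fails by an unbounded factor, already for quadratic problems with one objective. We do not determine the exact power of the logarithm, and our results in the Hausdorff distance are sharp in fewer cases than those for the volume.

Section 2 fixes the setting and writes solution sets as intersections of subgraphs. Section 3 states the main theorem and proves the $C^{1,1}$ upper bound. The remaining upper bounds are obtained in section 4 from a regularity estimate for the subgraphs. Section 5 contains the lower bounds, and section 6 an application to aperiodic quadratic Pareto problems.

**2. Preliminaries.** Throughout, $n\ge2$ and $k:=n-1$. We write $|\cdot|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball, and $g'$ for the Jacobian of a map $g$. Consider

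$$\text{(UP)}\qquad D_u\text{-Minimize } f(z,u)\ \text{ subject to } z\in\mathbb R^n,$$

where $u\in\mathcal U=\mathbb N$ and $f:\mathbb R^n\times\mathcal U\to\mathbb R^m$. As in [10], each $D_u$ is a nontrivial pointed convex cone with positive polar $D_u^+$. Each trajectory $f^z:=f(z,\cdot)$ belongs to the space $\mathcal B_{\mathcal U}$ of bounded sequences with the supremum norm. For $\emptyset\ne\bar{\mathcal U}\subseteq\mathcal U$ let

$$P_{\bar{\mathcal U}}:=\{y\in\mathcal B_{\mathcal U}: y(u)\in D_u\text{ for all }u\in\bar{\mathcal U}\}.$$

We assume that $P_{\mathcal U}$ has nonempty interior. The weakly efficient set with respect to $P_{\bar{\mathcal U}}$ is

$$W(\bar{\mathcal U}):=\{z: f^z-f^{\bar z}\notin\operatorname{int}P_{\bar{\mathcal U}}\text{ for all }\bar z\in\mathbb R^n\}.$$

Clearly $W(\bar{\mathcal U})\subseteq W:=W(\mathcal U)$. The *scalarizations* of scenario $u$ are the functions $\langle\xi,f(\cdot,u)\rangle$ with $\xi\in D_u^+$ and $|\xi|=1$. When they are differentiable, $\mathcal G(\bar{\mathcal U})$ denotes the family of their gradients, for $u\in\bar{\mathcal U}$.

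A nonempty family $\mathcal G$ of maps $\mathbb R^n\to\mathbb R^n$ is called *$L$-regular*, $L\ge1$, if $\sup_{g\in\mathcal G}|g(0)|<\infty$ and every member satisfies

$$|g(z)-g(\bar z)|\le L|z-\bar z|,\qquad \langle g(z)-g(\bar z),z-\bar z\rangle\ge L^{-1}|z-\bar z|^2. \tag{2.1}$$

**Definition 2.1.** *Problem* (UP)*, with any number $m$ of objectives, belongs to*

- *$\mathcal A_0(L)$ if $\mathcal G(\mathcal U)$ is $L$-regular and $|g(0)|\le L$ for all its members;*
- *$\mathcal A_\alpha(L)$, $0<\alpha\le1$, if in addition all members are $C^1$ and $|g'(z)-g'(\bar z)|\le L|z-\bar z|^\alpha$;*
- *$\mathcal Q(L)$ if it belongs to $\mathcal A_0(L)$ and all components of $f(\cdot,u)$ are quadratic.*

Thus $\mathcal Q(L)\subseteq\mathcal A_1(L)$. For an $L$-regular family put

$$\psi_{\mathcal G}(z):=\operatorname{dist}(0,\operatorname{conv}\{g(z):g\in\mathcal G\})=\max_{|d|\le1}\inf_{g\in\mathcal G}\langle g(z),d\rangle,\qquad Z(\mathcal G):=\psi_{\mathcal G}^{-1}(0).$$

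The function $\psi_{\mathcal G}$ is $L$-Lipschitz, so $Z(\mathcal G)$ is closed. Every $g\in\operatorname{conv}\mathcal G$ satisfies (2.1), and hence has a zero within distance $L|g(z)|$ of $z$. Therefore

$$L^{-1}\psi_{\mathcal G}(z)\le\operatorname{dist}(z,Z(\mathcal G))\le L\psi_{\mathcal G}(z). \tag{2.2}$$

Fix a finite set $\mathcal E$ of unit vectors, depending only on $n$ and $L$, such that every $d\neq0$ is a positive multiple of some $e+q$ with $e\in\mathcal E$, $q\perp e$, and $|q|\le1/(2L^2)$. Given $e\in\mathcal E$, use orthonormal coordinates $z=(x,y)\in\mathbb R^k\times\mathbb R$ in which $e=(0,1)$, and set

$$\Pi:=\{q\in\mathbb R^k:|q|\le1/(2L^2)\},\qquad \Phi^e_{\mathcal G}(z):=\max_{q\in\Pi}\inf_{g\in\mathcal G}\langle g(z),(q,1)\rangle.$$

By (2.1), $\Phi^e_{\mathcal G}$ is $2L$-Lipschitz and increases in $y$ at rate at least $1/(2L)$. Hence $\{\Phi^e_{\mathcal G}\le0\}$ is the subgraph of a $4L^2$-Lipschitz function $\phi^e_{\mathcal G}:\mathbb R^k\to\mathbb R$. The set $Z(\mathcal G)$ is the intersection of these subgraphs. We define the *defect* of a nonempty subfamily $\mathcal H\subseteq\mathcal G$ by

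$$\delta_e(x):=\Phi^e_{\mathcal H}(x,\phi^e_{\mathcal G}(x))\ge0.$$

It can only decrease when $\mathcal H$ is enlarged.

**Lemma 2.2.** *For $R>0$ and $z\in Z(\mathcal G)\cap R\mathbb B$ we have*

$$\operatorname{vol}\big((Z(\mathcal G)\setminus Z(\mathcal H))\cap R\mathbb B\big)\le2L\sum_{e\in\mathcal E}\int_{|x|\le R}\delta_e,\qquad \psi_{\mathcal H}(z)\le\max_{e\in\mathcal E}\sup_{|x|\le R}\delta_e(x).$$

*Proof.* The growth in $y$ gives $0\le\phi^e_{\mathcal G}-\phi^e_{\mathcal H}\le2L\delta_e$, which proves the first inequality. It also gives $\Phi^e_{\mathcal H}(x,y)\le\delta_e(x)$ for $y\le\phi^e_{\mathcal G}(x)$. The second inequality follows because $|(q,1)|\ge1$. ∎

We write $\Delta_hV:=V(\cdot+h)-V$. We need the following form of Marchaud's inequality [1, Chapter 5, Theorem 4.4]: for $V\in L^1(\mathbb R^k)$ and $0<t\le1$,

$$\sup_{|h|\le t}\|\Delta_hV\|_1\le Ct\Big(\|V\|_1+\int_t^1\sup_{|h|\le s}\|\Delta_h^5V\|_1\,\frac{ds}{s^2}\Big). \tag{2.3}$$

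Positive constants $c,C$ may change from line to line. They depend at most on $n$, $L$, and $\alpha$.

**3. Reduced sets of scenarios.** We begin with the first-order description of the solution sets.

**Lemma 3.1.** *For a problem in $\mathcal A_0(L)$ we have $W(\bar{\mathcal U})=Z(\mathcal G(\bar{\mathcal U}))\subseteq L^2\mathbb B$.*

*Proof.* A sequence $y$ lies in $\operatorname{int}P_{\bar{\mathcal U}}$ exactly when the cones $D_u$, $u\in\bar{\mathcal U}$, contain balls of a common positive radius about the points $y(u)$. By separation, this means that $\langle\xi,y(u)\rangle$ has a positive lower bound over $u\in\bar{\mathcal U}$ and unit vectors $\xi\in D_u^+$. So $z\notin W(\bar{\mathcal U})$ if and only if $\inf_F(F(z)-F(\bar z))>0$ for some $\bar z$, where $F$ runs through the scalarizations of $\bar{\mathcal U}$.

In that case convexity gives $\inf_F\langle\nabla F(z),z-\bar z\rangle>0$, so $z\notin Z(\mathcal G(\bar{\mathcal U}))$. Conversely, if $\inf_F\langle\nabla F(z),d\rangle=\varepsilon>0$ with $|d|=1$, the point $z-\varepsilon d/L$ decreases every $F$ by at least $\varepsilon^2/(2L)$. The inclusion follows from $\langle g(z),z\rangle\ge|z|^2/L-L|z|$. ∎

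We have argued directly because the scalarization theorems of [10] for infinitely many scenarios rest on a representation of $(\ell_\infty)^*$ by Banach limits [10, Lemma 2.3(iii)], which does not hold in general. Indeed, the limit along a free ultrafilter containing the even numbers vanishes on $c_0$ but is not shift invariant.

**Definition 3.2.** *For a class $\mathcal A$ of problems, the worst-case errors with $N$ scenarios are*

$$v_N(\mathcal A):=\sup_{\mathcal A}\inf_{\#\bar{\mathcal U}\le N}\operatorname{vol}(W\setminus W(\bar{\mathcal U})),\qquad h_N(\mathcal A):=\sup_{\mathcal A}\inf_{\#\bar{\mathcal U}\le N}\sup_{z\in W}\operatorname{dist}(z,W(\bar{\mathcal U})).$$

**Theorem 3.3.** *There is $L_0=L_0(n)$ such that the following hold for $L\ge L_0$ and $N\ge2$.*

(i) *If $0\le\alpha<1$, then*

$$cN^{-\frac{1+\alpha}{n-1}}\le v_N(\mathcal A_\alpha(L))\le CN^{-\frac{1+\alpha}{n-1}}.$$

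(ii) *We have*

$$cN^{-\frac2{n-1}}(\log N)^{1/9}\le v_N(\mathcal Q(L))\le v_N(\mathcal A_1(L))\le CN^{-\frac2{n-1}}(\log N)^{C}.$$

(iii) *The lower bounds in* (i) *and* (ii) *also hold for $h_N$. Moreover, $h_N(\mathcal A_0(L))\le CN^{-1/(n-1)}$, and*

$$h_N(\mathcal A_1(L))\le C(\log N)^C\cdot\begin{cases}N^{-2/(n-1)},&n\le3,\\ N^{-1/(n-2)},&n\ge4.\end{cases}$$

*The upper bounds hold for every $L\ge1$. The lower bounds are attained with $m=1$ and $D_u=\mathbb R_+$.*

The constants do not depend on $m$, or on the cones except through $L$. Since each member of $\mathcal G(\mathcal U)$ comes from one scenario, the upper bounds only require us to select few members of this family. The next result does so for $\alpha=0$.

**Proposition 3.4.** *Let $\mathcal G$ be $L$-regular with $Z(\mathcal G)\subseteq L^2\mathbb B$, and let $0<t\le1$. There is $\mathcal H\subseteq\mathcal G$ with at most $Ct^{-k}$ members such that $\operatorname{vol}(Z(\mathcal G)\setminus Z(\mathcal H))\le Ct$ and $Z(\mathcal G)\subseteq Z(\mathcal H)+Ct\mathbb B$.*

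*Proof.* Fix $e$ and a $t$-net of $\{|x|\le L^2\}$ with at most $Ct^{-k}$ points. For $w$ in the net let $z_w=(w,\phi^e_{\mathcal G}(w))$. By the minimax theorem, the closed convex hull of $\{g(z_w):g\in\mathcal G\}$ contains a vector $v$ with $\langle v,(q,1)\rangle\le0$ for all $q\in\Pi$. By Carathéodory's theorem, $v$ is within $t$ of a convex combination of $n+1$ values $g(z_w)$.

Keep these members, for all $w$ and $e$. Then $\delta_e(w)\le2t$. Since $\delta_e$ is $C$-Lipschitz, $\delta_e\le Ct$ on $\{|x|\le L^2\}$. Apply Lemma 2.2 and (2.2). ∎

**4. Upper bounds.** Let $0<\alpha\le1$. For $0<t\le1$ put $\lambda(t):=1$ if $\alpha<1$, and $\lambda(t):=1+\log(1/t)$ if $\alpha=1$.

**4.1. Families close to the identity.** In this subsection and the next, $\mathcal G$ is a finite family of $C^1$ maps satisfying

$$|g'(z)-I|\le\eta,\qquad|g'(z)-g'(\bar z)|\le|z-\bar z|^\alpha\qquad(z,\bar z\in\mathbb R^n). \tag{4.1}$$

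Here $\eta\le\eta_0$, where $\eta_0=\eta_0(n,\alpha)\le1/4$ is sufficiently small. The family is $2$-regular. We fix $e\in\mathcal E$ and write $\phi=\phi^e_{\mathcal G}$, $\delta=\delta_e$, and $z_x=(x,\phi(x))$.

By the minimax theorem, for each $x$ there are $p(x)\in\Pi$ and $g_x\in\operatorname{conv}\mathcal G$ with

$$\langle g_x(z_x),(q,1)\rangle\le0\le\langle g(z_x),(p(x),1)\rangle\qquad(q\in\Pi,\ g\in\operatorname{conv}\mathcal G). \tag{4.2}$$

By Carathéodory's theorem, $g_x$ can be taken to involve at most $n+1$ members of $\mathcal G$. The admissible weights and vectors $p(x)$ form a compact-valued correspondence with closed graph, so we choose them to be Borel functions of $x$.

Define $\gamma_w(q)\in\mathbb R$ and $b_w(q)\in\mathbb R^k$ by

$$g_w'(z_w)^\top(q,1)=\gamma_w(q)\,(-b_w(q),1).$$

By (4.1), $1/2\le\gamma_w\le2$, $|b_w|\le C$, and

$$q\mapsto b_w(q)+q\ \text{ is }C\eta\text{-Lipschitz on }\Pi. \tag{4.3}$$

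Put $a(w):=b_w(p(w))$ and

$$R(x,w,q):=\phi(x)-\phi(w)-\langle b_w(q),x-w\rangle+C_0|x-w|^{1+\alpha}.$$

If the constant $C_0$ is large enough, Taylor's formula for $g_w$ at $z_w$ and the left inequality in (4.2) give

$$\langle g_w(z_x),(q,1)\rangle\le\gamma_w(q)R(x,w,q). \tag{4.4}$$

The right inequality in (4.2) then yields

$$\rho(x,w):=R(x,w,p(x))\ge0\qquad(x,w\in\mathbb R^k). \tag{4.5}$$

This inequality takes the place of convexity. It makes $a+2p$ almost monotone, and we now show that it also forces $a$ and $p$ separately to be regular in the mean. Let $\chi(x):=\exp(-|x|)$ and

$$\omega(s):=\sup_{|h|\le s}\big(\|\Delta_h(\chi a)\|_1+\|\Delta_h(\chi p)\|_1\big).$$

**Lemma 4.1.** *If $0<t\le1$ and $\eta\lambda(t)\le\eta_0$, then $\omega(t)\le Ct^\alpha\lambda(t)$ and*

$$\int\chi(x)\rho(x,x+h)\,dx\le Ct^{1+\alpha}\qquad\text{for }|h|\le3\sqrt k\,t. \tag{4.6}$$

*Proof.* Consider $|h|\le3\sqrt k$. Then $|\Delta_h\chi|\le C|h|\chi$. As $a$ and $p$ are bounded, moving $\chi$ through $\Delta_h$ or $\Delta_h^2$ applied to them produces an error $O(|h|\chi)$. Put

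$$\sigma(s):=s^\alpha+\eta\omega(s),\qquad\theta_h:=\eta|h||\Delta_hp|+|h|^{1+\alpha}.$$

The function $\sigma$ is nondecreasing, $\sigma(2s)\le2\sigma(s)$, and $\int\chi\theta_h\le C|h|\sigma(|h|)$.

*Step 1: differences in the direction of $h$.* By (4.3),

$$\begin{aligned}\rho(x+h,x)&=\Delta_h\phi(x)-\langle a(x),h\rangle+\langle\Delta_hp(x),h\rangle+O(\theta_h(x)),\\ \rho(x,x+h)&=-\Delta_h\phi(x)+\langle a(x+h),h\rangle+\langle\Delta_hp(x),h\rangle+O(\theta_h(x)).\end{aligned}$$

Let $S_h(x)$ be the sum of the two left-hand sides. Set $r:=a+2p$ and

$$T_h(x):=\Delta_h\phi(x)-\tfrac12\langle a(x)+a(x+h),h\rangle.$$

Adding and subtracting the two formulas and using (4.5), we get

$$0\le S_h=\langle\Delta_hr,h\rangle+O(\theta_h),\qquad2|T_h|\le S_h+C\theta_h.$$

Since $|\int\chi\Delta_hr|=|\int r\Delta_{-h}\chi|\le C|h|$, it follows that

$$\int\chi\big(S_h+|T_h|+|\langle\Delta_hr,h\rangle|\big)\le C|h|\sigma(|h|). \tag{4.7}$$

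Now $\langle\Delta_h^2a,h\rangle=2T_h+2T_h(\cdot+h)-2T_{2h}$ and $p=(r-a)/2$. Hence, for $V=\chi a$ and for $V=\chi p$,

$$\|\langle\Delta_h^2V,h\rangle\|_1\le C|h|\sigma(|h|)\qquad(|h|\le\sqrt2). \tag{4.8}$$

*Step 2: the other components.* This step is a finite-difference form of the argument behind Korn's inequality. Let $|h|=|\bar h|=s\le1$ with $\bar h\perp h$, and put $V_1=\langle V,h\rangle/s$ and $V_2=\langle V,\bar h\rangle/s$. Consider the commuting operators $X=\Delta_h$ and $Y=(I+\Delta_h)\Delta_{\bar h}$. They have norm at most $2$ on $L^1$, and $X+Y=\Delta_{h+\bar h}$.

By (4.8), the functions $X^2V_1$, $Y^2V_2$, and $(X+Y)^2(V_1+V_2)$ have norm at most $C\sigma(s)$. The same is then true of $X^2(X+Y)^2V_2$. The identity

$$X^5=(X-2Y)X^2(X+Y)^2+X^2(3X+2Y)Y^2$$

gives $\|X^5V_2\|_1\le C\sigma(s)$. Together with the bound for $V_1$, this shows that $\|\Delta_h^5V\|_1\le C\sigma(s)$. For $k=1$ this follows from (4.8) alone.

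*Step 3: absorption.* Let $G(s):=1+\int_s^1\sigma(\tau)\tau^{-2}d\tau$. By (2.3), $\omega(s)\le KsG(s)$ for a constant $K$ independent of $\eta$. Hence $-G'(s)\le s^{\alpha-2}+K\eta G(s)/s$ almost everywhere, and integration gives

$$G(t)\le t^{-K\eta}\Big(1+\int_t^1s^{\alpha-2+K\eta}\,ds\Big).$$

If $\alpha<1$ and $K\eta_0\le(1-\alpha)/2$, the right-hand side is at most $Ct^{\alpha-1}$. If $\alpha=1$, it is at most $\exp(K\eta_0)\lambda(t)$. Thus $\omega(t)\le Ct^\alpha\lambda(t)$, and so $\sigma(t)\le Ct^\alpha$. Finally, (4.6) follows from (4.7), since $\rho(x,x+h)\le S_h(x)$. ∎

When all Jacobians equal $I$, the function $\phi$ is the diagonal of a concave-convex function. The related regularity of diagonals of separately convex functions is studied in [13].

**4.2. Choice of the members.** To *keep* a point $w$ means to put into $\mathcal H$ the at most $n+1$ members involved in $g_w$. The next lemma shows that every direction $q$ can be handled by a point on the appropriate side of $x$.

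**Lemma 4.2.** *Let $q,\bar q\in\Pi$, and let $\nu$ be a unit vector with $q-\bar q=|q-\bar q|\nu$. If $|w-x-2\sqrt k\,t\nu|\le\sqrt k\,t$, then $R(x,w,q)\le R(x,w,\bar q)$.*

*Proof.* We have $\langle\nu,w-x\rangle\ge\sqrt k\,t$ and $|w-x|\le3\sqrt k\,t$. By (4.3),

$$R(x,w,q)-R(x,w,\bar q)\le|q-\bar q|\sqrt k\,t\,(-1+3C\eta)\le0.$$ ∎

**Proposition 4.3.** *If $0<t\le1$ and $\eta\lambda(t)\le\eta_0$, there is $\mathcal H\subseteq\mathcal G$ with at most $Ct^{-k}$ members such that $\int_{|x|\le1}\delta\le Ct^{1+\alpha}$.*

*Proof.* Let $\Gamma$ be a uniformly random translate of $t\mathbb Z^k$, and keep its points of norm at most $1+3\sqrt k$. Given $|x|\le1$ and $q\in\Pi$, some kept point $w$ satisfies the hypothesis of Lemma 4.2 with $\bar q=p(x)$. By (4.4), $\langle g_w(z_x),(q,1)\rangle\le2\rho(x,w)$. Therefore

$$\delta(x)\le2\sum_{w\in\Gamma,\ |w-x|\le3\sqrt kt}\rho(x,w).$$

The expectation of $\int_{|x|\le1}\delta$ is thus at most

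$$2t^{-k}\int_{|h|\le3\sqrt kt}\int_{|x|\le1}\rho(x,x+h)\,dx\,dh.$$

This is at most $Ct^{1+\alpha}$ by (4.6), so some translate has the required property. ∎

For a uniform bound, the kept points must be adapted to $a$ and $p$.

**Proposition 4.4.** *Let $\alpha=1$, $0<\varepsilon\le1$, and $\eta\lambda(\varepsilon)\le\eta_0$. There is $\mathcal H\subseteq\mathcal G$ with at most $C\varepsilon^{-\max\{k/2,\,k-1\}}\lambda(\varepsilon)^2$ members such that $\delta(x)\le C\varepsilon$ for $|x|\le1$.*

*Proof.* Let $Q\subseteq[-1,1]^k$ be a dyadic cube of side $t\le1$, and let $Q^*$ be the concentric cube of side $(6k+1)t$. Denote by $\bar a,\bar p$ the means of $a,p$ on $Q^*$, and put

$$\operatorname{osc}Q:=t^2+\frac t{\operatorname{vol}Q^*}\int_{Q^*}(|a-\bar a|+|p-\bar p|).$$

We claim that keeping $(6k+1)^k$ points makes $\delta\le C\operatorname{osc}Q$ on $Q$.

Let $\Xi\subseteq Q^*$ be the set where $t(|a-\bar a|+|p-\bar p|)\le4(6k+1)^k\operatorname{osc}Q$. By Markov's inequality, $\operatorname{vol}(Q^*\setminus\Xi)\le t^k/4$. Put $\tilde\phi:=\phi-\langle\bar a,\cdot\rangle$. By (4.3) and (4.5), $\tilde\phi$ varies by at most $C\operatorname{osc}Q$ on $\Xi$.

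For each $x\in Q$ there is $h$ with $x\pm h\in\Xi$. Adding the inequalities $\rho(x\pm h,x)\ge0$ gives

$$2\tilde\phi(x)\le\tilde\phi(x+h)+\tilde\phi(x-h)+C\operatorname{osc}Q.$$

Hence $R(x,w,\bar p)\le C\operatorname{osc}Q$ for all $x\in Q$ and $w\in\Xi$. Keep one point of $\Xi$ in each dyadic cube of side $t$ in $Q^*$. Lemma 4.2 with $\bar q=\bar p$ and (4.4) prove the claim.

Now start from the unit cubes in $[-1,1]^k$, and subdivide a cube as long as $t>\varepsilon$ and $\operatorname{osc}Q>\varepsilon$. The final cubes have $\operatorname{osc}Q\le C\varepsilon$. By Lemma 4.1, the sum of $\operatorname{osc}Q$ over all cubes of a given side $t>\varepsilon$ is at most

$$Ct^{1-k}(t+\omega(t))\le Ct^{2-k}\lambda(\varepsilon).$$

So at most $C\min\{t^{-k},\,t^{2-k}\lambda(\varepsilon)/\varepsilon\}$ of them are subdivided. This number is at most $C(\lambda(\varepsilon)/\varepsilon)^{1/2}$ if $k=1$, and at most $C\varepsilon^{1-k}\lambda(\varepsilon)$ if $k\ge2$. There are at most $C\lambda(\varepsilon)$ values of $t$, and the result follows. ∎

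**4.3. The general case.** We now localize both the decision and the Jacobian.

*Proof of the upper bounds in Theorem* 3.3. The case $\alpha=0$ is Proposition 3.4. Let $\alpha>0$ and $0<t\le1$. By the same proposition, we may replace $\mathcal G(\mathcal U)$ with a finite subfamily $\mathcal G_0$ at a cost of at most $t^2$ in both errors.

Put $\eta=\eta_0/\lambda(t)$ and $\varrho=(c\eta)^{1/\alpha}$, with $c$ small. Cover $L^2\mathbb B$ by $C\varrho^{-n}$ balls of radius $\varrho$. Cover the $n\times n$ matrices of norm at most $L$ by $C\eta^{-n^2}$ closed cubes of diameter $c\eta$.

Fix one ball $z_0+\varrho\mathbb B$ and one cube $\mathcal M$. The weights of those convex combinations $g$ of $\mathcal G_0$ for which $g'(z_0)\in\mathcal M$ form a polytope. If it is nonempty, let $\mathcal G_1$ consist of the combinations given by its vertices. A vertex has at most $n^2+1$ positive weights, since otherwise it could be moved in two opposite directions without changing $g'(z_0)$. Every point of $Z(\mathcal G_0)$ lies in $Z(\mathcal G_1)\cap(z_0+\varrho\mathbb B)$ for some ball and some cube.

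Let $A$ be the Jacobian at $z_0$ of one member of $\mathcal G_1$, so that $|A^{-1}|\le L$. Let $\kappa$ be a fixed smooth function equal to $1$ on $\mathbb B$ and supported in $2\mathbb B$. For $g\in\mathcal G_1$ define

$$\begin{aligned}E_g(z)&:=\varrho^{-1}\big(g(z_0+\varrho z)-g(z_0)\big)-g'(z_0)z,\\ \hat g(z)&:=A^{-1}\big(\varrho^{-1}g(z_0)+g'(z_0)z+\kappa(z)E_g(z)\big).\end{aligned}$$

The $C^{1,\alpha}$ norm of $E_g$ on $2\mathbb B$ is at most $C\varrho^\alpha$. Hence the maps $\hat g$ satisfy (4.1) when $c$ is small. On $\mathbb B$ we have $\hat g(z)=\varrho^{-1}A^{-1}g(z_0+\varrho z)$, so the zero sets of corresponding subfamilies agree there after rescaling.

Apply Proposition 4.3 to $\{\hat g\}$ for every $e\in\mathcal E$, every ball, and every cube. Retain all members of $\mathcal G_0$ that occur in the selected maps. There are at most $C\lambda(t)^{n^2+n}t^{-k}$ of them, and by Lemma 2.2 the lost volume is at most $C\lambda(t)^{n^2}t^{1+\alpha}$.

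If $\alpha=1$, we may apply Proposition 4.4 with $\varepsilon=t$ instead. This gives at most $C\lambda(t)^{n^2+n+2}t^{-\max\{k/2,k-1\}}$ members. By Lemma 2.2 and (2.2), the Hausdorff error is at most $Ct$.

In each case, choose the smallest dyadic $t$ for which the bound on the number of members is at most $N$. Bounded values of $N$ are covered by the inclusion $W\subseteq L^2\mathbb B$. ∎

**5. Lower bounds.** Both constructions are scalar problems of the following form. We write $e_n=(0,1)\in\mathbb R^k\times\mathbb R$.

**Lemma 5.1.** *Let $E\subseteq[0,1]^k$ have measure at least $2^{-k}$, let $\phi:[0,1]^k\to\mathbb R$ be continuous, and put $z_x=(x,\phi(x))$. For $w\in E$, let $F_w$ have minimum value $0$ at $z_w$, and let $\nabla F_w$ satisfy* (2.1) *with a common constant $L_1$. Suppose that there are vectors $d_x$ with $|d_x|\le2$ and a number $\tau\in(0,1]$ such that, for $x,w\in E$,*

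- *$s\mapsto\langle\nabla F_w(z_x+se_n),d_x\rangle$ is nondecreasing;*
- *$\langle\nabla F_w(z_x),d_x\rangle\ge\tau$ whenever $|x-w|\ge N^{-1/k}/8$.*

*Take as scenarios the functions $F_w(\cdot+se_n)$, where $(w,s)$ runs through a dense sequence in $E\times[0,1]$, with $D_u=\mathbb R_+$. Then every set of at most $N$ scenarios has volume error and Hausdorff error at least $2^{-k-3}\tau/L_1$.*

*Proof.* The set $W$ is closed and contains the minimizer of each scenario. So it contains $z_x-\bar se_n$ for all $x\in E$ and $\bar s\in[0,1]$.

Consider at most $N$ scenarios, with parameters $(w_j,s_j)$. The balls of radius $N^{-1/k}/8$ about the $w_j$ have total measure at most $4^{-k}$. They therefore miss a subset of $E$ of measure at least $2^{-k-1}$. For $x$ in that subset and $0\le\bar s\le\tau/(4L_1)$,

$$\langle\nabla F_{w_j}(z_x-\bar se_n+s_je_n),d_x\rangle\ge\tau-2L_1\bar s\ge\tau/2\qquad\text{for all }j.$$

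By (2.2), the point $z_x-\bar se_n$ is at distance at least $\tau/(4L_1)$ from the reduced solution set. Both bounds follow. ∎

In what follows, $L_1$ and $\sup|\phi|$ are bounded in terms of $n$. Hence the problems belong to $\mathcal A_0(L_0)$ for some $L_0=L_0(n)$.

**5.1. The Hölder classes.** *Proof of the lower bounds for $0\le\alpha<1$.* Let $\kappa$ be smooth, compactly supported, and equal to $1$ on $\sqrt k\,\mathbb B$. For $z=(x,y)$ put

$$F(z):=\tfrac12|z|^2+c\,\kappa(z)\,y\,|z|^{1+\alpha}.$$

The function $y|z|^{1+\alpha}$ is homogeneous of degree $2+\alpha$ and smooth away from $0$. So, for small $c$, $\nabla F$ satisfies (2.1) with constant $2$. When $\alpha>0$, the Hessian is also $\alpha$-Hölder with constant $1$.

Take $E=[0,1]^k$, $\phi=0$, $F_w=F(\cdot-z_w)$, and $d_x=e_n$. The first condition of Lemma 5.1 holds by convexity. Since $\langle\nabla F_w(z_x),e_n\rangle=c|x-w|^{1+\alpha}$, the second holds with $\tau=c(N^{-1/k}/8)^{1+\alpha}$. ∎

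**5.2. Quadratic problems.** Here we build a boundary along which the Hessian can be chosen at each point so as to exploit oscillations at all scales. The use of stopped random walks to construct functions with controlled differences goes back to Kahane [12]. The gain from choosing a parameter in hindsight is familiar from Cover's portfolios [4].

**Lemma 5.2.** *Let $q\ge1$ be an integer and $M_0\ge8$ an even integer. Put $J=36^q$, $M=M_0J$, and $\ell=M^{-J-1}$. There exist $\varphi\in C^{1,1}[0,1]$, a Lipschitz function $\pi$ on $[0,1]$, a set $E_1\subseteq[0,1]$ of measure at least $1/2$, and $\beta:E_1\to[1,2]$ with the following properties. First, with an absolute constant $C$,*

$$|\varphi|+|\varphi'|\le C,\qquad|\varphi''|\le CJ,\qquad|\pi|\le4/M.$$

*Second, for $w\in E_1$, $x\in[0,1]$, and $h=x-w$, the quantity*

$$\Theta(x,w):=\varphi(x)-\varphi(w)-\varphi'(w)h+\beta(w)\,h\,(\pi(x)-\pi(w))$$

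*satisfies $\Theta\ge h^2$, and $\Theta\ge(3/2)^qh^2$ if $|h|\le\ell$.*

*Proof.* The functions $\varepsilon_j(x)=(-1)^{\lfloor M^jx\rfloor}$, $j\ge1$, are independent symmetric signs on $[0,1]$. We define functions $V_j(x,\beta)=X_j(x)+\beta Y_j(x)$, affine in $\beta$, in stages $i=0,\dots,q-1$. Initially $V_0=1$ and $I_0=[1,2]$.

At the start of stage $i$ we have an interval $I_i$ of length $4^{-i}$, with midpoint $\beta_i$, on which the current function is at least $(3/2)^i$. During the stage we set

$$V_j=V_{j-1}+\varepsilon_j(\beta-\beta_i),$$

until the sum of the signs used in this stage reaches $\pm2\cdot6^i$. The change on $I_i$ never exceeds $2\cdot6^i\cdot4^{-i}/2=(3/2)^i$, so $V_j$ stays nonnegative there. At the end of the stage, $V_j\ge(3/2)^{i+1}$ on the right or the left quarter of $I_i$, according to the sign reached. That quarter is $I_{i+1}$. After the last stage we set $V_j=V_{j-1}$.

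The expected total duration is $\sum_{i<q}4\cdot36^i<J/8$. Let $E_1$ be the set of points $w$ for which all stages end by time $J$ and

$$\operatorname{dist}(w,M^{-j}\mathbb Z)>M^{-j-1}\qquad(1\le j\le J).$$

Its measure is at least $1-1/8-2J/M\ge1/2$. For $w\in E_1$ let $\beta(w)$ be the midpoint of $I_q$. Then

$$V_j(w,\beta(w))\ge0\ \text{ for all }j,\qquad V_J(w,\beta(w))\ge(3/2)^q. \tag{5.1}$$

Define $\varphi''=2(X_J+C_1)$ and $\pi'=Y_J$, with zero initial values, where $C_1$ is fixed below. The $i$th increment of $X$ or $Y$ is $\varepsilon_i$ times a function bounded by $2$ and constant between consecutive points of $M^{1-i}\mathbb Z$. Its primitive is therefore bounded by $2M^{-i}$. This gives the first group of estimates.

For $h\neq0$, Taylor's formula gives

$$\frac{\Theta(x,w)}{h^2}=C_1+\int_0^1\big[2(1-s)X_J+\beta(w)Y_J\big](w+sh)\,ds.$$

Let $j\le J$ be the largest positive index with $|h|\le M^{-j-1}$, or $j=0$ if there is none. Then $X_j$ and $Y_j$ are constant between $w$ and $x$, and they contribute $V_j(w,\beta(w))$ to the integral.

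If $j<J$, then $|h|>M^{-j-2}$. By integration by parts, the $i$th increments, $i>j$, contribute at most $C\min\{1,M^{-i}/|h|\}$ in absolute value. The sum of these bounds is at most an absolute constant $C_2$. Take $C_1=C_2+1$. Both assertions now follow from (5.1), since $j=J$ when $|h|\le\ell$. ∎

*Proof of the lower bounds for $\mathcal Q(L)$.* For $x\in[0,1]^k$ and $w\in E:=E_1^k$ put

$$\phi(x)=\sum_i\varphi(x_i),\qquad a=\nabla\phi,\qquad p(x)=(\pi(x_i))_i,\qquad B_w=\operatorname{diag}(\beta(w_i))_i.$$

Define linear maps on $\mathbb R^k\times\mathbb R$ by

$$\zeta_w(x,y):=y-\langle a(w),x\rangle,\qquad\xi_w(x,y):=x-\zeta_w(x,y)\,p(w),$$

and set

$$\begin{aligned}F_w(z)&:=\tfrac12\zeta_w(z-z_w)^2+\tfrac12\langle B_w\xi_w(z-z_w),\xi_w(z-z_w)\rangle,\\ d_x&:=\big(p(x),\,1+\langle a(x),p(x)\rangle\big).\end{aligned}$$

The map $(\xi_w,\zeta_w)$ is a composition of two shears with bounded coefficients. So the quadratic functions $F_w$ satisfy (2.1) with a constant depending only on $n$.

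Write $h=x-w$ and $\theta=\langle a(x)-a(w),p(x)\rangle$. Then

$$|\theta|\le C\min\{1,J|h|\}/M,\qquad\zeta_w(d_x)=1+\theta,\qquad\xi_w(d_x)=p(x)-p(w)-\theta p(w).$$

For $z=(x,y)$ it follows that

$$\langle\nabla F_w(z),d_x\rangle=\gamma\,\zeta_w(z-z_w)+\langle B_wh,p(x)-p(w)\rangle-\theta\langle B_wh,p(w)\rangle, \tag{5.2}$$

where $\gamma=1+\theta-\langle B_wp(w),\xi_w(d_x)\rangle$. Note that $|\gamma-1|\le C/M$.

At $z=z_x$ we have $|\zeta_w(z_x-z_w)|\le CJ|h|^2$. Hence (5.2) differs from $\sum_i\Theta(x_i,w_i)$ by at most $C|h|^2/M_0$. Fix $M_0=M_0(n)$ so large that this error is at most $|h|^2/2$, $\gamma>0$, and $|d_x|\le2$. Then (5.2) increases with $y$, and Lemma 5.2 gives

$$\langle\nabla F_w(z_x),d_x\rangle\ge\tfrac12\sum_i\Theta(x_i,w_i)\ge\tfrac12\min\{(3/2)^q|h|^2,\ \ell^2\}.$$

We have $\log(1/\ell)=(J+1)\log M\le C\,37^q$. For large $N$, let $q$ be the largest integer with $C_3\,37^q\le\log N$. The constant $C_3=C_3(n)$ is chosen large enough to ensure $(3/2)^qN^{-2/k}\le\ell^2$. Lemma 5.1 applies with

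$$\tau=(3/2)^qN^{-2/k}/128.$$

Since $(3/2)^9>37$, we have $(3/2)^q\ge c(\log N)^{1/9}$. Smaller values of $N$ are covered by the monotonicity of the errors in $N$. This completes the proof of Theorem 3.3. ∎

*Remark* 5.3. The quadratic problem just constructed depends on $N$, as the worst-case formulation allows. Its logarithmic loss is caused by uncertainty in the Hessian. Indeed, if $m=1$ and all scenarios have the same Hessian, then $W(\bar{\mathcal U})$ is the closed convex hull of the minimizers. The polytope theorem [3, 5], together with Carathéodory's theorem, then gives errors $O(N^{-2/(n-1)})$.

**6. Application to aperiodic quadratic Pareto problems.** Let $D_u=\mathbb R^m_+$ and

$$f_i(z,u)=\tfrac12z^\top A_{i,u}z+a_{i,u}^\top z+c_{i,u}\qquad(1\le i\le m,\ u\in\mathbb N).$$

We assume that the coefficients are bounded and that the matrices are symmetric and uniformly positive definite. For periodic coefficients, [10, Theorem 5.1] describes $W$ by a finite system of weights. Without periodicity, such a system still describes all but a small part of $W$.

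**Corollary 6.1.** *Under these assumptions, for every $N\ge2$ there are scenarios $u_1,\dots,u_N$ with the following property. The set $W_N$ of points $z$ such that*

$$\sum_{j=1}^N\sum_{i=1}^m\gamma_j^i\,(A_{i,u_j}z+a_{i,u_j})=0$$

*for some nonnegative weights $\gamma_j^i$, not all zero, is contained in $W$ and satisfies*

$$\operatorname{vol}(W\setminus W_N)\le CN^{-2/(n-1)}(\log N)^C.$$

*Here $C$ depends only on $n$, $m$, and the bounds on the data. No estimate $CN^{-2/(n-1)}$ with a constant of this kind holds for all such problems.*

*Proof.* The problem belongs to $\mathcal Q(L)$ for an $L$ depending only on $m$ and the bounds on the data. By Lemma 3.1, $W_N=W(\{u_1,\dots,u_N\})$. Both assertions follow from Theorem 3.3(ii). ∎

The set $W_N$ is the weakly efficient set of the periodic problem that cycles through $u_1,\dots,u_N$. Thus, within this class, a period of length $\varepsilon^{-(n-1)/2+o(1)}$ is sufficient, and in the worst case necessary, to lose a volume of at most $\varepsilon$.
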